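\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bX}{\bm{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\beps}{\bm{\epsilon}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\zh}{\widehat{\bm{z}}_r}
\newcommand{\zb}{\overline{\bm{z}}_r}
\newcommand{\zt}{\widetilde{\bm{z}}^{(j)}}
\newcommand{\zti}{\widetilde{z}^{(j)}_i}
\newcommand{\gh}{\widehat{\bm{\gamma}}^{(j)}_r}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf\Large A Short Proof for the Online Debiased Lasso via Exchangeability}
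\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Han, Luo, Lin and Huang (2021), which states that the online debiased lasso (ODL) has asymptotically negligible bias in high-dimensional linear models with streaming data. The proof rests on the fact that the newest batch is a simple random sample of the data seen so far. The online projection therefore inherits the offline Karush--Kuhn--Tucker conditions up to a reverse martingale, which one variance calculation controls. We use no convergence rate for the nodewise lasso, no restricted eigenvalue theorem for random matrices, and no union bound over batches. The argument also proves a stronger statement: the offline condition $s_0\log p=o(\sqrt{N_b})$ suffices, for arbitrary batch sizes and without sparsity of the precision matrix.
\end{abstract}

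\section{Introduction}

When observations arrive in batches and cannot be kept, a confidence interval has to be computed from the latest batch and a summary of the earlier ones. For a coefficient of a sparse high-dimensional linear model, the ODL estimator of \citet{han2021} does this. It corrects the lasso with a vector of nodewise lasso residuals, in which the entries of each batch are frozen when that batch arrives.

The freezing is the source of the theoretical difficulty. In the offline theory, the bias is bounded in one line by the Karush--Kuhn--Tucker (KKT) conditions of the nodewise lasso. The online residual vector is assembled from many different fits and need not satisfy the KKT conditions of any of them. We show that it satisfies them on average over the order of arrival, and that this is enough.

\subsection{Related work}

The debiased lasso is due to \citet{zhang2014}, \citet{vdg2014} and \citet{jm2014}. We use their error decomposition and their KKT bound. \citet{jm2014} avoid sparsity of the precision matrix by noting that the population direction is feasible for their convex program, and our Lemma~\ref{lem:offline}(ii) uses the population residual in the same spirit. \citet{shinkyu2022} obtain a lower bound of this type for the offline nodewise lasso, by another argument that also avoids its consistency.

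\citet{han2021} prove their theorem through five lemmas. They show that the nodewise lasso is close to its population target at every stage of the stream, using a sub-Gaussian version of the restricted eigenvalue theorem of \citet{raskutti2010}. They then bound the Gram matrix of every batch and accumulate the stagewise errors twice, once for the bias and once for the normalization. This is why their theorem needs a sparse precision matrix and lower bounds on the batch sizes.

Later work treats generalized linear models \citep{luo2023}, one-pass algorithms \citep{han2024,han2026}, sliding windows \citep{guo} and quantile regression \citep{weng2026}. The analyses of \citet{guo}, \citet{han2026} and \citet{weng2026} again pass through a convergence rate for the debiasing direction. We know of no earlier proof of the ODL theorem that avoids this step.

Viewing the latest arrival as a random member of the current sample is an old device. It underlies the reverse martingale for sampling without replacement \citep{serfling1974} and the validity of online conformal prediction \citep{vovk2002}. The closest use known to us is in \citet{kesselheim2014}, whose online algorithm for packing linear programs solves the offline problem on each prefix and so meets the constraints in expectation. What we add is its application to the KKT conditions behind debiasing.

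\subsection{Our contributions}

The estimator is that of \citet{han2021}, unchanged. Our contributions concern its analysis.
\begin{itemize}
\item We prove their Theorem~1 from two lemmas. Lemma~\ref{lem:order} is a variance bound for random sampling and contains the whole online part of the argument. Lemma~\ref{lem:offline} consists of offline estimates. The only external tools beyond elementary probability are the inequalities of Hoeffding and Bernstein.
\item We remove both batch size conditions, the sparsity of the precision matrix and the second growth condition. The same proof thus also gives their Theorems~2 and~3.
\item As a supplement, we verify that the leading term is asymptotically normal under these weaker conditions. This is not needed for the main theorem.
\end{itemize}

Section~\ref{sec:odl} recalls the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their limits. The appendix contains complete proofs.

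\section{Online debiased lasso}\label{sec:odl}

The data come in $b$ batches of deterministic sizes $n_1,\dots,n_b\ge1$. Put $N_j=n_1+\dots+n_j$ and $N_0=0$. We number the observations in order of arrival, so that batch $j$ has index set $B_j=\{N_{j-1}+1,\dots,N_j\}$. The model is
\[
y_i=X_i^\top\bbeta_0+\epsilon_i,\qquad X_i=(x_{i1},\dots,x_{ip})^\top,\qquad i=1,\dots,N_b,
\]
with $p\ge2$, or $\bm y=\bX\bbeta_0+\beps$ in matrix form. The target is the coordinate $\beta_{0,r}$. We write $\bx_r$ for column $r$ of $\bX$, and a subscript $-r$ deletes coordinate or column $r$.

\subsection{Online lasso and low-dimensional projection}

Given tuning parameters $\lambda_1,\dots,\lambda_b>0$, let
\begin{align}
\widehat{\bbeta}^{(b)}&\in\argmin_{\bbeta\in\mathbb R^p}\Big\{\frac1{2N_b}\|\bm y-\bX\bbeta\|_2^2+\lambda_b\|\bbeta\|_1\Big\},\label{eq:lasso}\\
\gh&\in\argmin_{\bm\gamma\in\mathbb R^{p-1}}\Big\{\frac1{2N_j}\sum_{i\le N_j}(x_{ir}-X_{i,-r}^\top\bm\gamma)^2+\lambda_j\|\bm\gamma\|_1\Big\},\qquad j=1,\dots,b.\label{eq:node}
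\end{align}
Both problems can be solved from the running sums of $X_iX_i^\top$ and $X_iy_i$. Any minimizers may be chosen. The fitted values are unique, because the loss is strictly convex in them and the penalty is convex.

Let $\zt\in\mathbb R^{N_b}$ be the residual vector of \eqref{eq:node}, padded with zeros:
\[
\zti=x_{ir}-X_{i,-r}^\top\gh\quad\text{for } i\le N_j,\qquad \zti=0\quad\text{for } i>N_j.
\]
The online projection $\zh\in\mathbb R^{N_b}$ has entries $\widehat z_{r,i}=\zti$ for $i\in B_j$.

\subsection{Online debiased lasso estimator}

The ODL estimator and its standard error factor are
\begin{equation}\label{eq:odl}
\widehat\beta^{(b)}_{\mathrm{on},r}=\widehat\beta^{(b)}_r+\frac{\zh^\top(\bm y-\bX\widehat{\bbeta}^{(b)})}{\zh^\top\bx_r},
\qquad
\widehat\tau^{(b)}_r=\frac{\|\zh\|_2}{\zh^\top\bx_r}.
\end{equation}
The quantities $\zh^\top\bm y$, $\zh^\top\bX$ and $\|\zh\|_2^2$ are sums over batches and can be updated online.

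\section{Theoretical properties}\label{sec:theory}

Limits are taken as $N_b\to\infty$. The dimension, the index $r$, the batch sizes and the model may all vary with $N_b$. Let $\bSigma$ be the covariance matrix of $X_i$. Let $s_0$ be the number of nonzero entries of $\bbeta_0$, and $s_r$ the number of nonzero off-diagonal entries in column $r$ of $\bSigma^{-1}$, each replaced by $1$ if it is zero. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$.

\begin{assumption}\label{ass}
There are constants $K,\Lambda>0$ for which the following hold.

(A1) The $X_i$ are i.i.d.\ and centered, and $\|\bm v^\top X_i\|_{\psi_2}\le K(\bm v^\top\bSigma\bm v)^{1/2}$ for all $\bm v\in\mathbb R^p$.

(A2) All eigenvalues of $\bSigma$ are at least $\Lambda^2$, and $\max_k\Sigma_{kk}\le K$.

(A3) The $\epsilon_i$ are i.i.d.\ and independent of $\bX$, with mean zero, variance $\sigma_\epsilon^2$ and $\|\epsilon_i\|_{\psi_1}\le K$.
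\end{assumption}

This is Assumption~1 of \citet{han2021} written out. Under (A2), the other common definition of sub-Gaussian rows, $\|\bm v^\top X_i\|_{\psi_2}\le K'\|\bm v\|_2$, implies the bound in (A1).

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold, and let $\lambda_j=C\sqrt{\log p/N_j}$ for $j=1,\dots,b$, where the constant $C$ is sufficiently large in terms of $K$. If
\begin{equation}\label{eq:cond}
s_0\frac{\log p}{\sqrt{N_b}}=o(1),
\end{equation}
then, for any $r$ and any batch sizes, $\zh^\top\bx_r>0$ with probability tending to one, and
\begin{gather*}
(\widehat\beta^{(b)}_{\mathrm{on},r}-\beta_{0,r})/\widehat\tau^{(b)}_r=W_r+\Delta_r,\\
W_r=\frac{\zh^\top\beps}{\|\zh\|_2},\qquad
|\Delta_r|=\OP\bigg(s_0\sqrt{\frac{\log p\,\log(pN_b)}{N_b}}\bigg)=\oP(1).
\end{gather*}
\end{theorem}

\begin{remark}
Theorem~1 of \citet{han2021} gives this decomposition, with $|\Delta_r|=\oP(1)$, under the four conditions
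\[
n_1\ge cs_r\log p,\qquad \min_{j\ge2}n_j\ge c\log p,\qquad
s_0s_r\frac{\log p}{\sqrt{N_b}}=o(1),\qquad
s_r^2\frac{\log p}{N_b}\log\frac{N_b}{n_1}=o(1).
\]
The third alone implies \eqref{eq:cond}. So does the condition $s_0s_r\sqrt{\log^3p/N_b}=o(1)$ of their Theorem~2.

Their Theorem~3 concerns bounded designs and again assumes the third condition. Our proof uses the tail bound in (A1) only for the entries $x_{ik}$ and the population residuals $z_i$ defined in the appendix, and both are bounded in that setting. For the errors, a fixed law with finite variance suffices. Hence that theorem follows as well.
\end{remark}

\begin{remark}
Centered rows, errors independent of the design and a large $C$ are tacit in \citet{han2021}. So is the convention $s_r\ge1$: their Lemma~5 absorbs $s_0\log p$ into $s_0s_r\log p$, and with $s_r=0$ their conditions would not restrict $s_0$ at all.

The convention $s_0\ge1$ loses nothing. If $\bbeta_0=\bm0$ and $p\to\infty$, the second bound in \eqref{eq:event} below holds without any growth condition, and \eqref{eq:basic} then forces $\widehat{\bbeta}^{(b)}=\bm0$, so the remainder vanishes. If $p$ is bounded, \eqref{eq:cond} is automatic.
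\end{remark}

For Gaussian errors, $W_r$ is exactly normal given $\bX$. For general errors, \citet{han2021} appeal to Lindeberg's theorem after stating their results. Since we have dropped several of their hypotheses, we include a proof of this consequence too.

\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{thm}, if $\sigma_\epsilon$ is bounded away from zero, then $(\widehat\beta^{(b)}_{\mathrm{on},r}-\beta_{0,r})/(\sigma_\epsilon\widehat\tau^{(b)}_r)$ converges in distribution to $\mathcal N(0,1)$.
\end{corollary}

By Slutsky's theorem, $\sigma_\epsilon$ may be replaced by any consistent estimator to form confidence intervals.

\section{Discussion}\label{sec:discussion}

We have shown that ODL is valid under the usual sparsity condition of the offline debiased lasso, even if every batch, including the first, is a single observation. The early nodewise fits may be inaccurate, but the bias bound uses only their KKT conditions, and these hold at every sample size.

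The argument needs exchangeable observations and fits that do not depend on the order of the data they use. It therefore does not apply as it stands to stochastic gradient methods or to renewable estimators built from Taylor approximations. Like the original theorem, it assumes deterministic tuning parameters. We make no claim about efficiency when $\bSigma^{-1}$ is not sparse.

\appendix
\section{Appendix}

Write $N=N_b$, $\lambda=\lambda_b$ and $\bh=\widehat{\bbeta}^{(b)}-\bbeta_0$. For a vector or a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. We use the inequalities of Hoeffding and Bernstein \citep[Theorem~2.6.3 and Corollary~2.8.3]{vershynin2018}: for independent centered $\xi_1,\dots,\xi_n$, any $t>0$ and an absolute constant $c>0$,
\begin{align}
\PP\Big(\Big|\sum_i a_i\xi_i\Big|\ge t\Big)&\le2\exp\{-ct^2/(L^2\|\bm a\|_2^2)\}&&\text{if }\max_i\|\xi_i\|_{\psi_2}\le L,\tag{H}\\
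\PP\Big(\Big|\sum_i\xi_i\Big|\ge nt\Big)&\le2\exp\{-cn\min(t^2/L^2,t/L)\}&&\text{if }\max_i\|\xi_i\|_{\psi_1}\le L.\tag{B}
\end{align}
Since $\|\xi\eta\|_{\psi_1}\le\|\xi\|_{\psi_2}\|\eta\|_{\psi_2}$, (B) applies to centered products of sub-Gaussian variables.

The KKT conditions of \eqref{eq:node} say that $\bX_{-r}^\top\zt/(N_j\lambda_j)$ is a subgradient of $\|\cdot\|_1$ at $\gh$. This gives the first two relations below, and comparison with $\bm\gamma=\bm0$ gives the third:
\begin{equation}\label{eq:kkt}
\|\bX_{-r}^\top\zt\|_\infty\le N_j\lambda_j,\qquad
\bx_r^\top\zt=\|\zt\|_2^2+N_j\lambda_j\|\gh\|_1,\qquad
\|\zt\|_2^2\le\sum_{i\le N_j}x_{ir}^2.
\end{equation}
We shall compare $\zh$ with the following combination of offline residual vectors:
\[
\zb=\sum_{j=1}^b\frac{n_j}{N_j}\,\zt.
\]
By \eqref{eq:kkt}, it obeys the offline KKT bound up to a factor of two:
\begin{equation}\label{eq:kktbar}
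\|\bX_{-r}^\top\zb\|_\infty\le\sum_{j=1}^bn_j\lambda_j\le C\sqrt{\log p}\,\sum_{i=1}^Ni^{-1/2}\le2N\lambda.
\end{equation}
The same elementary sum appears in Lemma~3 of \citet{han2021}. Our first lemma allows us to replace $\zh$ by $\zb$.

\begin{lemma}\label{lem:order}
Let the observations be i.i.d., and let $\bu=\bx_r$ or $\bu=\bX\bh$. Then, for all $t>0$,
\[
\PP\big\{|(\zh-\zb)^\top\bu|>t\,\|\bx_r\|_2\|\bu\|_\infty\big\}\le t^{-2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Shuffling i.i.d.\ observations does not change their joint law. We may therefore fix $N$ labelled observations and let them arrive in uniformly random order. As lasso fitted values are unique, the entry of $\bu$ attached to an observation does not depend on the order. In particular, $\|\bu\|_\infty$ and $\|\bx_r\|_2$ are now constants. Write
\[
(\zh-\zb)^\top\bu=\sum_{j=1}^bD_j,\qquad
D_j=\sum_{i\in B_j}\zti u_i-\frac{n_j}{N_j}\sum_{i\le N_j}\zti u_i.
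\]

Let $\mathcal F_j$ record which observations belong to each of the batches $j+1,\dots,b$. It determines the set of the first $N_j$ observations, and hence the number $\zti u_i$ attached to each of them. Given $\mathcal F_j$, batch $j$ is a simple random sample of size $n_j$ from this set, and $D_j$ is the sample total minus its mean. Distinct draws without replacement have nonpositive covariance, so the variance of the total is at most $n_j$ times the second moment of one draw. With \eqref{eq:kkt}, this gives
\[
\E(D_j\mid\mathcal F_j)=0,\qquad
\E(D_j^2\mid\mathcal F_j)\le\frac{n_j}{N_j}\sum_{i\le N_j}(\zti u_i)^2\le\|\bu\|_\infty^2\,\frac{n_j}{N_j}\sum_{i\le N_j}x_{ir}^2.
\]
For $k>j$, $D_k$ is $\mathcal F_j$-measurable, so $\E D_jD_k=0$. Under the random order, $\E x_{ir}^2=\|\bx_r\|_2^2/N$ for every $i$. Therefore
\[
\E\Big(\sum_jD_j\Big)^2=\sum_j\E D_j^2\le\sum_j\frac{n_j}{N}\|\bu\|_\infty^2\|\bx_r\|_2^2=\|\bu\|_\infty^2\|\bx_r\|_2^2,
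\]
and Chebyshev's inequality finishes the proof.
\end{proof}

The second lemma needs concentration at only two sample sizes, $N$ and $m=\lceil N/2\rceil$. Part (i) is the textbook lasso bound \citep[Chapter~6]{bvdg2011}, which we prove for completeness.

\begin{lemma}\label{lem:offline}
Under the conditions of Theorem~\ref{thm}, (i) $\|\bh\|_1=\OP(s_0\lambda)$, and (ii) $\zb^\top\bx_r\ge\Lambda^2N/8$ with probability tending to one.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:offline}]
By passing to subsequences, we may assume that $p\to\infty$ or that $p$ is constant. Suppose first that $p\to\infty$, and note that $s_0\lambda\to0$ by \eqref{eq:cond}.

Let $z_i=x_{ir}-X_{i,-r}^\top\bm\gamma_r$ be the residual of the population least squares regression of $x_{ir}$ on $X_{i,-r}$. Then $\E z_ix_{ik}=0$ for $k\ne r$, and $\Lambda^2\le\E z_i^2=\E z_ix_{ir}\le K$ by (A2). By (A1), the $z_i$ and $x_{ik}$ have bounded $\psi_2$-norms. With probability tending to one,
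\begin{equation}\label{eq:event}
\begin{aligned}
\|\bX^\top\bX/N-\bSigma\|_\infty&\le\lambda,&\qquad
\|\bX^\top\beps\|_\infty&\le N\lambda/2,\\
\Big\|\sum_{i\le m}z_iX_{i,-r}\Big\|_\infty&\le m\lambda/2,&
\sum_{i\le m}(2z_ix_{ir}-z_i^2)&\ge m\Lambda^2/2.
\end{aligned}
\end{equation}
Indeed, Chebyshev's inequality gives the last bound and also $\|\beps\|_2^2\le(\sigma_\epsilon^2+1)N$. Apply (H), conditionally on such an $\beps$, to the entries in the second bound, and apply (B) to those in the first and third. Each of these at most $p^2+2p$ entries violates its bound with probability at most $2p^{-c'C^2}$, where $c'>0$ depends only on $K$. It suffices to take $c'C^2\ge3$. We now work on the event \eqref{eq:event}.

(i) Let $S$ be the support of $\bbeta_0$. Comparing the objective in \eqref{eq:lasso} at $\widehat{\bbeta}^{(b)}$ and at $\bbeta_0$ gives $\|\bX\bh\|_2^2/N\le\lambda\|\bh\|_1+2\lambda(\|\bh_S\|_1-\|\bh_{S^c}\|_1)$. Hence
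\begin{equation}\label{eq:basic}
\|\bX\bh\|_2^2/N+\lambda\|\bh\|_1\le4\lambda\|\bh_S\|_1\le4\lambda\sqrt{s_0}\,\|\bh\|_2.
\end{equation}
In particular $\|\bh\|_1\le4\sqrt{s_0}\|\bh\|_2$, so for large $N$,
\[
\|\bX\bh\|_2^2/N\ge\bh^\top\bSigma\bh-\lambda\|\bh\|_1^2\ge(\Lambda^2-16s_0\lambda)\|\bh\|_2^2\ge\Lambda^2\|\bh\|_2^2/2.
\]
Together with \eqref{eq:basic}, this yields $\|\bh\|_2\le8\sqrt{s_0}\lambda/\Lambda^2$ and $\|\bh\|_1\le32s_0\lambda/\Lambda^2$.

(ii) If $N_j\ge m$, then $N_j\lambda_j\ge m\lambda$. Use the identity in \eqref{eq:kkt}, keep the first $m$ squared residuals, and apply $a^2\ge2az_i-z_i^2$ to each of them:
\begin{equation}\label{eq:lower}
\bx_r^\top\zt\ge\sum_{i\le m}(2z_ix_{ir}-z_i^2)-2\sum_{i\le m}z_iX_{i,-r}^\top\gh+m\lambda\|\gh\|_1\ge\frac{m\Lambda^2}2.
\end{equation}
The last step uses the second line of \eqref{eq:event}. For the remaining $j$, $\bx_r^\top\zt\ge0$ by \eqref{eq:kkt}. The batches with $N_j\ge m$ contain at least $N/2$ observations, so their weights $n_j/N_j$ sum to at least $1/2$. Thus $\zb^\top\bx_r\ge m\Lambda^2/4\ge\Lambda^2N/8$.

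Finally, let $p$ be constant. By Chebyshev's inequality, with probability tending to one, all eigenvalues of $\sum_{i\le m}X_iX_i^\top$, and hence of $\bX^\top\bX$, are at least $m\Lambda^2/2$. The KKT conditions of \eqref{eq:lasso} give $\|\bX^\top\bX\bh\|_\infty\le\|\bX^\top\beps\|_\infty+N\lambda=\OP(\sqrt N)$, and (i) follows. Since $x_{ir}$ has coefficient one in $\zti$, we also have $\bx_r^\top\zt\ge\sum_{i\le m}(\zti)^2\ge m\Lambda^2/2$ whenever $N_j\ge m$. This is the conclusion of \eqref{eq:lower}, and (ii) follows as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Put $\ell=\log(pN)$, which is $o(N)$ by \eqref{eq:cond}. Markov's inequality gives $\|\bx_r\|_2=\OP(\sqrt N)$, and the sub-Gaussian tails of the $pN$ entries give $\|\bX\|_\infty=\OP(\sqrt\ell)$. As $\|\bX\bh\|_\infty\le\|\bX\|_\infty\|\bh\|_1$, Lemma~\ref{lem:order} shows that
\begin{equation}\label{eq:transfer}
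|(\zh-\zb)^\top\bx_r|=\OP(\sqrt{N\ell}),\qquad
|(\zh-\zb)^\top\bX\bh|=\OP(\sqrt{N\ell})\,\|\bh\|_1.
\end{equation}
By the first bound and Lemma~\ref{lem:offline}(ii), $\zh^\top\bx_r\ge\Lambda^2N/9$ with probability tending to one. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:norm}
\frac1{\|\zh\|_2}\le\frac{\|\bx_r\|_2}{\zh^\top\bx_r}=\OP(N^{-1/2}).
\end{equation}

Substituting $\bm y-\bX\widehat{\bbeta}^{(b)}=\beps-h_r\bx_r-\bX_{-r}\bh_{-r}$ in \eqref{eq:odl} gives the stated decomposition, with
\[
\Delta_r=-\zh^\top\bX_{-r}\bh_{-r}/\|\zh\|_2.
\]
Since $\bX_{-r}\bh_{-r}=\bX\bh-h_r\bx_r$, the bounds \eqref{eq:kktbar} and \eqref{eq:transfer} yield
\[
|\zh^\top\bX_{-r}\bh_{-r}|\le2N\lambda\|\bh\|_1+|(\zh-\zb)^\top\bX\bh|+|h_r|\,|(\zh-\zb)^\top\bx_r|=\OP(\sqrt{N\ell})\,\|\bh\|_1.
\]
By \eqref{eq:norm} and Lemma~\ref{lem:offline}(i), $|\Delta_r|=\OP(s_0\sqrt{\ell\log p/N})$.

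It remains to check that this rate tends to zero. If $p\ge N^{1/4}$, then $\ell\le5\log p$ and \eqref{eq:cond} applies. Otherwise $s_0\le p<N^{1/4}$, and the rate is at most $N^{-1/4}\log N$.
\end{proof}

The main theorem is now proved. The remaining argument serves only the supplementary corollary.

\begin{proof}[Proof of Corollary~\ref{cor}]
The vector $\zh$ is a function of $\bX$. By the Berry--Esseen theorem, the Kolmogorov distance between the conditional law of $W_r/\sigma_\epsilon$ given $\bX$ and $\mathcal N(0,1)$ is at most an absolute constant times $\sigma_\epsilon^{-3}\E|\epsilon_1|^3\,\|\zh\|_\infty/\|\zh\|_2$. In view of \eqref{eq:norm}, it suffices to show that $\|\zh\|_\infty=\oP(\sqrt N)$. We use a standard leave-one-out comparison.

Fix $i\in B_j$, and put $n=N_j$ and $\bm G=n^{-1}\sum_{l\le n,\,l\ne i}X_lX_l^\top$. Let $\bw$ be the minimizer of least Euclidean norm of $\bm v^\top\bm G\bm v/2+\lambda_j\|\bm v_{-r}\|_1$ subject to $v_r=1$. It is independent of $X_i$. Problem \eqref{eq:node} minimizes the same objective plus $(X_i^\top\bm v)^2/(2n)$, so adding the two optimality inequalities gives $|\widehat z_{r,i}|\le|X_i^\top\bw|$. Comparison with the $r$th unit vector gives $\bw^\top\bm G\bw\le G_{rr}$ and $\|\bw\|_1\le1+G_{rr}/(2\lambda_j)$. Hence
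\[
\bw^\top\bSigma\bw\le G_{rr}+\|\bm G-\bSigma\|_\infty\{1+G_{rr}/(2\lambda_j)\}^2.
\]
Every fixed moment of $G_{rr}$ is bounded. By (B), the entries of $\sqrt n(\bm G-\bSigma)$ have bounded $\psi_1$-norms, so a union bound shows that $\|\bm G-\bSigma\|_\infty$ has $L^6$-norm $O(\log p/\sqrt n)$. By H\"older's inequality and \eqref{eq:cond}, uniformly in $i$,
\[
\{\E(\bw^\top\bSigma\bw)^3\}^{1/3}=O\Big\{1+\frac{\log p}{\sqrt n}\Big(1+\frac n{\log p}\Big)\Big\}=O(\sqrt N).
\]
Applying (A1) conditionally on $\bw$ gives $\E\widehat z_{r,i}^{\,6}=O(N^{3/2})$. Summing over $i$, we obtain $\E\|\zh\|_\infty^6=O(N^{5/2})=o(N^3)$, as required.
\end{proof}

\end{document}
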